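# Accumulation of Replica Zeros of the $\pm J$ Ising Spin Glass on Cayley Trees at Zero Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zeros of the moment $[Z^n]$ in the limit $\beta\to\infty$, $n\to0$ with $y=\beta n$ fixed, for the symmetric $\pm J$ model with $k$-spin interactions on a Cayley tree of coordination number $c$. Obuchi, Kabashima and Nishimori computed these zeros on small trees for four pairs $(k,c)$ and suggested that they reach the real axis at bifurcations of the cavity recursion. For all $k\ge2$ and $c\ge3$, with i.i.d. symmetric boundary fields taking the values $0,\pm1$, we determine the real points at which the zeros accumulate. There are at most two, and they are exactly the points where the limiting generating function is not real analytic. At such a point $y_c\ne0$, the nearest zero for $L$ generations is at a distance of order $L^{-2}$, $L^{-1}$ or $\lambda^{-L}$ with $\lambda>1$. The first two cases are transitions of infinite order. The third is of finite order and is not caused by a bifurcation. With boundary fields $\pm1$ it occurs already for $(k,c)=(3,5)$.

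## 1. Introduction

The replica method obtains the free energy of a spin glass from the generating function $g=\lim_{N\to\infty}N^{-1}\log[Z^n]$, continued from integer $n$ to $n\to0$. The continuation can fail if $g$ is singular on the way. Following Yang and Lee, one may look for such singularities through the complex zeros of $[Z^n]$, called replica zeros (RZs). Ogure and Kabashima did this for a discrete random energy model [1].

Obuchi, Kabashima and Nishimori [2] treated the $\pm J$ model at zero temperature. Their main result is a recursion for the moment on Cayley trees (CTs). They used it to compute the RZs for $k\in\{2,3\}$, $c\in\{3,4\}$ and a few generations, and inferred that the RZs approach the real axis where the fixed point of the recursion bifurcates. They proved a theorem on the location of the RZs for the ladder of width 2. For trees the evidence is numerical, also in the sequel [3], and we know of no later proof. One case is exactly solvable. For $(k,c)=(2,3)$ with boundary fields $\pm1$, the ground-state energy is an affine function of the parsimony length of a random binary character, whose distribution is known [4].

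The link between zeros on recursive graphs and the iteration of rational maps is well established [5, 6, 7]. Its general theorems do not say at which real parameters a given family has a transition. Nor does the accumulation of zeros imply that the limit, restricted to the real axis, is non-analytic. In this paper we settle both questions for all $k\ge2$ and $c\ge3$, and find the rate of approach at every transition point other than $y=0$.

Section 2 gives the formulation and section 3 the results. In section 4 we compare them with [2] and exhibit transitions without a bifurcation. Section 5 is a summary. The proofs of the results in section 3 are in the appendices.

## 2. Formulation

### 2.1. Replica zeros at zero temperature

Put $m=k-1\ge1$, $d=c-1\ge2$ and $D=md$. The origin of the CT belongs to $c$ interactions, each containing $m$ spins of the first generation. Each spin of generations $1,\dots,L-1$ belongs to $d$ further interactions, each containing $m$ new spins. Generation $L$ is the boundary. The Hamiltonian is
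$$\mathcal H=-\sum_\alpha J_\alpha\prod_{i\in\alpha}\sigma_i-\sum_{i\in\text{boundary}}(h_i\sigma_i+1-h_i^2).$$
The couplings and fields are independent. Each $J_\alpha$ is $\pm1$ with probability $1/2$. Each $h_i$ is $\pm1$ with probability $q_0/2$ and $0$ otherwise, where $0<q_0\le1$. The boundary condition stated in [2] is $q_0=1$.

The ground-state energy $E_{\rm g}$ is $-N_B$ plus twice the least number of violated terms, where $N_B$ counts interactions and boundary spins. The RZs are the zeros of $\Xi_L(y)=[e^{-yE_{\rm g}}]$. From now on $n$ counts generations.

### 2.2. The Bethe–Peierls recursion

We recall the recursion of [2] in general form. For a branch with $n$ generations below its top spin, let $V(\pm1)$ be the least number of violations when that spin is fixed. Its cavity field is $V(-1)-V(1)$. Let $\Pi_n=[e^{-2y\min V}]$, and let $\Pi_nq_n$ be the contribution to this average of the samples with a nonzero cavity field.

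An interaction whose lower spins have cavity fields $h_1,\dots,h_m$ sends the bias $\operatorname{sgn}(Jh_1\cdots h_m)$ to its upper spin. Opposing a nonzero bias costs one violation. A spin receiving $n_\pm$ biases $\pm1$ therefore has cavity field $n_+-n_-$ and adds $\min(n_+,n_-)$ violations.

Take $d$ independent biases, each equal to $\pm1$ with probability $u/2$ and to $0$ otherwise, and put
$$F(u)=\mathbb E\,e^{-2y\min(n_+,n_-)},\qquad G(u)=\mathbb E\big[e^{-2yn_+};\,n_+=n_-\big],\qquad \phi=1-G/F .$$
Let $\widetilde F$ be the polynomial $F$ for $c$ biases. By independence of the branches,
$$q_{n+1}=f_y(q_n):=\phi(q_n^m),\qquad \Pi_{n+1}=\Pi_n^DF(q_n^m),\qquad \Xi_L=e^{yN_B}\Pi_{L-1}^{cm}\widetilde F(q_{L-1}^m),\tag{1}$$
with $\Pi_0=1$. The quantity $p_{n;0}$ of [2] is $1-q_n$.

There are $N=1+cm(D^L-1)/(D-1)$ spins. Hence, for real $y$,
$$g(y)=\lim_{L\to\infty}\frac{\log\Xi_L}N=y\lim_{L\to\infty}\frac{N_B}N+\frac{D-1}D\,y\,\Phi_y(q_0),\tag{2}$$
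where
$$\Phi_y(q)=\sum_{n\ge0}D^{-n-1}\psi_y(f_y^n(q)),\qquad \psi_y(q)=y^{-1}\log F(q^m).\tag{3}$$
The function $\psi_y$ is analytic also at $y=0$.

### 2.3. Remark on even coordination numbers

If $c$ is even and $q_0=1$, an odd number of biases $\pm1$ never cancel. Then $q_n\equiv1$, and the RZs are the zeros of $F(1)\widetilde F(1)$ for every $L\ge2$. They stay away from the real axis and $g$ is analytic. **We exclude this case in Proposition 1 and Theorems 1 and 2.**

## 3. Results

### 3.1. Phase transitions of the cavity field

We write $f'$ and $f''$ for derivatives in $q$. For even $c$, let $y_e$ be the real solution of
$$\sum_{i=0}^{(d-1)/2}\binom d{(d+1)/2+i}e^{2iy}=D\binom{d-1}{(d-1)/2}.\tag{4}$$
It is positive, because $d\binom{d-1}{(d-1)/2}>2^{d-1}$.

**Proposition 1.** *For every real $y$ the limit $q_\infty(y)=\lim q_n$ exists.*

1. *If $k=2$, it is a fixed point $q_+(y)>0$ independent of $q_0$.*
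2. *If $k\ge3$, there is $y_f$ such that $q_\infty=0$ for $y<y_f$. At $y_f$ there is a single fixed point $q_f$ in $(0,1)$, with $f'=1$, $f''<0$ and $\partial_yf>0$. For $y>y_f$ it splits into $q_-(y)<q_+(y)$. The point $q_-$ has $f'(q_-)>1$ and decreases to a limit $q_{\min}>0$ as $y\to\infty$. For $y\ge y_f$, the limit $q_\infty$ is $0$, $q_-$ or $q_+$ according as $q_1-q_-$ is negative, zero or positive. Moreover $\partial_y(q_1-q_-)>0$ for $y>y_f$.*
3. *We have $q_+=1$ exactly when $c$ is even and $y\ge y_e$. At $y_e$ we have $f'(1)=1$, $f''(1)>0$ and $\partial_yf'(1)<0$, and $y_e>y_f$ if $k\ge3$. Except at $y_f$ and $y_e$, $|f'(q_+)|<1$.*

For $k\ge3$ and $q_0>q_{\min}$, the limit $q_\infty$ jumps at
$$y_*=\min\{y\ge y_f:\ q_1(y)\ge q_-(y)\}.$$

### 3.2. Accumulation points of the replica zeros

Define the set $\mathcal Y$ by the following table.

| | $c$ odd | $c$ even, $q_0<1$ |
|---|---|---|
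| $k=2$ | $\emptyset$ | $\{y_e\}$ |
| $k\ge3$, $q_0>q_{\min}$ | $\{y_*\}$ | $\{y_*,y_e\}$ if $y_*<y_e$, otherwise $\{y_*\}$ |
| $k\ge3$, $q_0\le q_{\min}$ | $\emptyset$ | $\emptyset$ |

**Theorem 1.** *Let $y_c$ be real, and let $\delta_L$ be its distance to the nearest zero of $\Xi_L$.*

- *If $y_c\notin\mathcal Y$, then $\inf_L\delta_L>0$ and $g$ is real analytic at $y_c$.*
- *If $y_c\in\mathcal Y$, then $\delta_L\to0$ and $g$ is not real analytic at $y_c$.*

### 3.3. Rate of approach and order of the transitions

We call $y_*$ a point of *type I* if $y_*=y_f$, and of *type III* if $y_*>y_f$. Any other point of $\mathcal Y$ equals $y_e$ and is of *type II*. For type I, put $\ell=2$ in the borderline case $q_1(y_f)=q_f$. Otherwise put $\ell=1$.

**Theorem 2.** *Let $y_c\in\mathcal Y$ and $y_c\neq0$. As $L\to\infty$,*
$$\text{I:}\ \ \delta_L\sim\frac{2\pi^2}{\ell^2\,|f''(q_f)|\,\partial_yf(q_f)}\,L^{-2},\qquad\text{II:}\ \ \delta_L\sim\frac{2\pi}{|\partial_yf'(1)|}\,L^{-1},\qquad\text{III:}\ \ \delta_L\asymp\lambda^{-L}.$$
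*Here $\lambda=f'(q_-)>1$, and all derivatives are taken at $y_c$. For types I and II, $g$ is $C^\infty$ near $y_c$. For type III and a positive integer $r$, $g$ is $C^r$ near $y_c$ if $\lambda^r<D$, and is not if $\lambda^r>D$.*

## 4. Discussion

### 4.1. Comparison with the numerical results

For $(k,c)=(3,3)$ and $q_0=1$, the fold is at $y_f\approx0.855$, with $q_f\approx0.790<q_1\approx0.847$. The point proposed in [2] is thus the only accumulation point, and it is of type I.

For $c=4$, eq. (4) gives $e^{2y_e}=6k-9$. This reproduces the values $\log\sqrt3$ and $\log3$ of [2]. For $(2,4)$ we obtain $\delta_L\sim2\pi/L$. For $(3,4)$ and $q_f\le q_0<1$, the RZs also accumulate at $y_f\approx-0.15$, which the plots of [2] could not resolve. By section 2.3, these statements for $c=4$ require $q_0<1$.

### 4.2. Transitions without a bifurcation

At a point of type III, the boundary condition is mapped onto the repelling fixed point $q_-$. The RZs then avoid the bifurcation point $y_f$. This happens under the boundary condition of [2].

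**Proposition 2.** *Let $q_0=1$. The transition is of type III for $(k,c)=(3,5)$, and for every fixed $k\ge3$ and all sufficiently large odd $c$.*

*Proof.* It suffices to find $y$ at which $q_n\to0$ although $f(q)>q$ for some $q$. We use the notation of Appendix A. Since $\phi$ increases with $y$ (section B.3), letting $y\to\infty$ gives $\phi(u)\le1-(1-u)^d\le du$.

For $(3,5)$ take $x=e^y=1/2$. At $q=2/5$ we have $\xi=21/8$ and $Y=0.3337\ldots>1/3$, so $f(q)>q$. On the other hand $q_1=17/65$ and $q_2\le1-(1-q_1^2)^4<1/4$, so $q_n\to0$.

For large even $d$, define $x$ by $d(2x^2)^{m-1}=1/2$. Only even fields occur at $u=1$, and $R_h\le1$. Hence $q_1\le2x^2$ and $q_n\to0$. At $q=x$ we have $\xi\asymp\sqrt d$. Lemma A(d) gives $1/R\le1+(1+2\xi)/d\to1$, so $f(x)\ge2xR/(1+2xR)>x$. ∎

The exponent $\log D/\log\lambda$ is the one familiar from the ferromagnetic CT [8] and from hierarchical lattices [5]. An alternative between a fold and a repelling point, decided by the initial condition, was also found for percolation on hierarchical graphs [9].

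## 5. Summary

For all $k\ge2$, $c\ge3$ and the boundary fields of section 2.1, the zero-temperature RZs of a CT accumulate on the real axis exactly at the singularities of $g$. There are at most two of these, of three possible types. Theorem 2 leaves out the special case $y_*=0$, which Theorem 1 covers. We have not treated positive temperatures or the relation to replica symmetry breaking discussed in [2].

## Appendix A. Identities and inequalities for the recursion

Let $y$ be real and $0<u<1$. Put
$$x=e^y,\quad a=\cosh y,\quad s=\sinh y,\quad \xi=x(1-u)/u,\quad \zeta=\xi+a,\quad\Delta=\xi^2-1 .$$
Primes on functions of $\xi$ are derivatives at fixed $y$. For $h\ge0$ define
$$A_{\pm h}=\frac1\pi\int_0^\pi(\xi+\cos\theta)^d\cos h\theta\,d\theta=\sum_i\frac{d!\,2^{-2i-h}\,\xi^{d-2i-h}}{i!\,(i+h)!\,(d-2i-h)!}.\tag{A.1}$$
Since $2\min(n_+,n_-)=n_++n_--|n_+-n_-|$, we have $G=(u/x)^dA_0$ and $F=(u/x)^d\sum_{h\in\mathbb Z}x^{|h|}A_h$. Comparison of coefficients gives
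$$(d\mp h)A_h=\xi A_h'+A_{h\pm1}',\qquad \Delta A_h''-(2d-1)\xi A_h'+(d^2-h^2)A_h=0.\tag{A.2}$$

We use the following functions of $\xi$ alone:
$$R_h=\frac{A_h}{A_0},\quad R=R_1,\quad C=\frac{d+1}dR,\quad \Lambda=\frac{d\,A_0}{A_0'},\quad B=\Lambda-\xi,\quad b=-B'.$$
Note that $B$ is the function $R$ with $d$ replaced by $d-1$. Write $\partial X=\Lambda X'$, $S_h=-\partial\log R_h\le d$ and $\Theta=(1+S_1)R$. Further put
$$Y=\sum_{h=1}^dx^hR_h,\qquad\nu_h=x^hR_h/Y,\qquad S=\sum\nu_hS_h,\qquad\bar h=\sum h\nu_h .$$
Then $\phi=2Y/(1+2Y)$. With $p=1-\phi$ and $Q=1/\phi$, we have $\partial\log p=\phi S$ and $\partial Q=(Q-1)S$.

The first relation of (A.2), for $h=0$ and for $h=1$ with the lower sign, gives
$$dB=(d-S_1)R,\qquad\Lambda C=1+\xi B,\qquad\Theta=d(C-B)=d(1-B^2)/\Lambda .\tag{A.3}$$
Differentiating $\Lambda C$ and $\Lambda\Theta$, we get
$$(1-b-S_1)C=B-\xi b,\qquad\partial S_1=(2d+1-S_1)b-1+S_1^2.\tag{A.4}$$
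Summing the first relation of (A.2) against $x^h$ over $h\ge1$ gives
$$\Lambda(d+\bar h)=(\xi+x)(d-S)+2dx(Q-1),\qquad\Lambda(d-\bar h)=(\xi+x^{-1})(d-S)-2dB(Q-1).$$
Half their sum is
$$\zeta S=d\big((x-B)Q-s\big).\tag{A.5}$$
Multiply (A.5) by $a+B$, subtract $s$ times half their difference, and use $\Lambda(a+C)=\zeta(a+B)-s^2$. The result is
$$(a+C)S=\Theta Q+s\bar h.\tag{A.6}$$

**Lemma A.** *Let $\xi>0$, and let all indices lie in $\{0,\dots,d\}$.*

- (a) *$(\xi^hR_h)'>0$ for $h\ge1$, $\ \xi|S_1|<\Lambda$, $\ \xi|b|\le B$, and $S_{h+2}\ge S_h$.*
- (b) *$S_1>0$ if $d$ is odd or $\xi\ge1$, and $b>0$ if $d$ is even or $\xi\ge1$.*
- (c) *For $\xi>1$: $S_{h+1}>S_h$, $\ S_2\ge2S_1$, and $R_2\ge\frac{d-1}{2d}R^2$.*
- (d) *$R(1)=d/(d+1)$. For $\xi>1$: $(1/R)'<2/d$, $\ \partial S_1\ge S_1(1-b-S_1)\ge0$, and $(2d+1)b\ge(1-S_1)(1+2S_1)$.*
- (e) *The function $\omega=\big((d-1)/B-1/\xi\big)/d$ has $\omega'>0$. For $\xi\le1$ it satisfies $\omega<1$ and $\omega'\ge1/d$.*

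*Proof.* (a) A quotient of polynomials with nonnegative coefficients is monotone if the quotients of the coefficients are. Its derivative is nonzero unless the polynomials are proportional. By (A.1), $\xi^hA_h/A_0$ therefore increases, while $A_1/(\xi A_0)$ and $A_{h+2}/A_h$ decrease. This gives the three claims not involving $b$. The same argument in degree $d-1$ bounds $b$.

(b) Let $M_j$ be $A_0$ in degree $j$. Then $R=M_{d+1}/M_d-\xi$ and $R'=d(1-M_{d+1}M_{d-1}/M_d^2)$. By Cauchy–Schwarz this is negative whenever $(\xi+\cos\theta)^{d-1}\ge0$ for all $\theta$. Apply this also in degree $d-1$.

(c) By (A.2), $W=A_h'A_{h+1}-A_hA_{h+1}'$ satisfies
$$(W\Delta^{1/2-d})'=-(2h+1)A_hA_{h+1}\Delta^{-1/2-d}<0.$$
As $W\Delta^{1/2-d}\to0$ at infinity, $W>0$, which means $S_{h+1}>S_h$. Likewise, with $K=A_1^2A_2A_0^{-1}\Delta^{1/2-d}$,
$$\Big(K\,\frac{S_2-2S_1}\Lambda\Big)'=-\frac{2K}\Delta\Big(1-\frac{\Delta S_1^2}{\Lambda^2}\Big)<0$$
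by (a), and the differentiated function vanishes at infinity. So $S_2>2S_1$, and $R_2/R^2$ decreases to its limit $(d-1)/(2d)$.

(d) By (A.2), $\Gamma=1/R$ satisfies
$$\Delta\Gamma'=d\Gamma^2-\xi\Gamma-(d+1).\tag{A.7}$$
This gives $R(1)$, and also $\Delta\Gamma'''=(2d\Gamma-5\xi)\Gamma''+2\Gamma'(d\Gamma'-2)$. At infinity,
$$\Gamma=\frac{2\xi}d+\frac{(d-1)(d+2)}{4d\xi}+O(\xi^{-3}),$$
so $\Gamma''>0$ for large $\xi$. At the largest zero of $\Gamma''$ in $(1,\infty)$ we would have $0<\Gamma'<2/d$, hence $\Gamma'''<0$, which is impossible. Thus $\Gamma''>0$ and $\Gamma'<2/d$ on $(1,\infty)$. Now $\partial S_1=S_1(1-b-S_1)+\Lambda^2\Gamma''/\Gamma$, and the remaining claims follow from (A.4) and (a).

(e) Where $b>0$ we have $d\omega'=(d-1)b/B^2+\xi^{-2}>\xi^{-2}$. Also $\omega(1)=(d-1)/d$. It remains to bound $\omega'$ for odd $d$ and $\xi\le1$. Equation (A.7) in degree $d-1$ becomes
$$\Delta\omega'=d\omega^2+(2/\xi-\xi)\omega-(d-1).$$
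Since $B=(d-1)\xi+O(\xi^3)$, the function $\omega$ is analytic at $0$, with $\omega(0)=0$ and $\omega'(0)=(d-1)/3>1/d$. At a first point $\xi\le1$ with $\omega'=1/d$ we would have $\omega>\xi/d$ and
$$0\le\Delta\omega''=(1-2\xi^{-2})\omega+(2/\xi-3\xi)/d<-2\xi/d,$$
a contradiction. ∎

## Appendix B. Proof of Proposition 1

We first show that the curve of fixed points can turn in only one direction. We then exclude oscillating orbits, and finally assemble the phase diagram.

### B.1. Direction of the folds

**Lemma B1.** *Let $q\in(0,1)$ be a fixed point of $f_y$. If $m=1$, then $f'(q)<1$. If $m\ge2$ and $f'(q)=1$, then $f''(q)<0$.*

*Proof.* Put $u=q^m$ and
$$\mu=\frac{u\,\partial_u\phi}\phi=\frac{(x+\xi)pS}\Lambda,\qquad\tau=\frac{1-u}{m(1-q)}=\frac1m\sum_{i=0}^{m-1}q^i .$$
At a fixed point, $f'(q)=m\mu=\xi S/(\Lambda\tau)$. If this equals $1$, then $f''(q)$ has the sign of $-\partial\mu$.

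**Case 1: $y\le0$, $\xi\le1$.** We show that $f'(q)<1$ for every $m$. By (A.3) and (A.4), $\Theta=C-b(C-\xi)$ and $C-\xi=(1-\xi^2)/\Lambda\ge0$. Since $-\xi b\le B$, we get $\xi\Theta\le\xi C+B(C-\xi)=1$. As $\bar h\ge1$, $s\le0$ and $uQ=q^{m-1}\le1$, eq. (A.6) gives
$$\xi S(a+C)\le Q+s\xi\le uQ\,(1/u+s\xi)=q^{m-1}(1+a\xi).$$
Since $\Lambda(a+C)>1+a\xi$, it follows that $\xi S/\Lambda<q^{m-1}\le\tau$.

**Case 2: $y\le0$, $\xi>1$.** For $m=1$ there is no such fixed point. It would satisfy $x/(2\xi)=Y\ge xR$, whereas $\xi R>R(1)>1/2$.

For $m\ge2$ we show that $\partial\mu>0$. By Lemma A(c), $S\ge S_1>0$ and $\partial\bar h=-\operatorname{Cov}_\nu(h,S_h)\le0$. Since $\partial\Theta=R\,\partial S_1-S_1\Theta$, Lemma A(d) gives
$$\partial\Theta+\Theta S\ge0,\qquad\partial\Theta\ge-RS_1(b+2S_1).$$
Differentiating (A.6) therefore gives
$$(a+C)\,\partial S=S_1CS+\partial\Theta+(Q-1)(\partial\Theta+\Theta S)+s\,\partial\bar h\ge-RS\Big(b+\frac{d-1}dS\Big).$$
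By (A.5), $d(x-B)=\phi\big((x+\xi)S+s(d-S)\big)\le\phi(x+\xi)S$. Hence
$$\partial\log\mu=\frac{B-x}{x+\xi}+b+\phi S+\frac{\partial S}S\ge\Big(\phi-\frac R{a+C}\Big)\Big(b+\frac{d-1}dS\Big).$$
This is positive, because $Y\ge xR$ implies $\phi\ge R/(R+1/(2x))>R/(a+C)$.

**Case 3: $y>0$, and $m=1$ or $\xi\le1$.** Here we fix $y$ and let $q=u^{1/m}$ vary with $\xi$. The difference $f(q)-q$ is a smooth positive multiple of
$$\mathcal E=\frac{A_0}{\zeta^d}\Big(\frac1p-\frac1{1-q}\Big).$$
Put $X=x-sq$, which is positive and increasing in $\xi$. By (A.5),
$$\mathcal E'=-\frac{A_0\,\mathcal M}{(1-q)\zeta^{d+1}},\qquad\mathcal M=\frac{d(X-B)}\Lambda-\frac{\zeta q\tau}\xi=(d-1)\frac{X\omega-1}{1+\xi\omega}-\varrho,\tag{B.1}$$
where $1+\xi\omega=(d-1)\Lambda/(dB)>0$ and
$$\varrho=\frac{(q\tau/u-1)+(s/x)\,q\,(1-\tau)}{1/u-1}.$$
Both $q\tau/u-1$ and $1-\tau$ are nondecreasing concave functions of $1/u$, vanishing at $u=1$ with slope less than $1/2$. Also $0<s/x<1/2$. Thus $0\le\varrho<3/4$ and $\varrho'\le0$.

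If $m=1$, then $\varrho=0$, and $\mathcal M$ has the sign of the strictly increasing function $\omega-1/X$. A fixed point with $f'\ge1$ would have $\mathcal E=0$ and $\mathcal M\ge0$. Then $\mathcal E$ would decrease strictly for all larger $\xi$, contradicting $\mathcal E(\infty)=0$.

If $\xi\le1$ and $f'(q)=1$, then $\mathcal M=0$, so $0<\omega<1$. Nearby, $\mathcal M$ is a positive multiple of $(d-1)(X-1/\omega)-\varrho(\xi+1/\omega)$. By Lemma A(e), the derivative of this expression is at least $(d-1+\varrho)/d-\varrho>0$. So $\mathcal E''<0$, which means $f''(q)<0$.

**Case 4: $y>0$, $\xi>1$, $m\ge2$.** For $d=2$ the fixed-point equation is
$$(1-e^{-2y})/2=q^{-2m}-2q^{-m-1}+\tfrac32q^{-1}.$$
The derivative of the right side is $q^{-2m-1}$ times $-2m+2(m+1)q^{m-1}-\frac32q^{2m-1}$. This polynomial is negative at $0$ and at infinity, and positive at $1$. By Descartes' rule it has one zero in $(0,1)$, which is simple. So the only critical point of $y$ along the curve of fixed points is a nondegenerate minimum, and this is equivalent to the claim (see section B.3).

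Let $d\ge3$ and $f'(q)=1$. Differentiating (A.5) gives
$$\partial\log\mu=S-1+\frac{d\,b}S\cdot\frac{(x+\xi)Q-s}\zeta+\frac s\zeta\Big(d\,p-\frac\Lambda{x+\xi}\Big).$$
Here $(x+\xi)Q-s\ge\zeta$, and $\Lambda<x+\xi$ because $B<1$. Since $\Lambda=\xi S/\tau$,
$$\frac{s\Lambda}{\zeta(x+\xi)}=\frac s\zeta\,m(1-q)\,S\le\frac{\log(1/u)}{2/u-1}\,S\le\frac S4 .$$
Put $\eta=\max(1-d\,p,0)<1$ and $\widetilde S=(1-\eta/4)S$. Then $\partial\log\mu\ge\widetilde S-1+d\,b/S$, so it suffices to prove
$$(1-\eta/4)\,d\,b>\widetilde S(1-\widetilde S).\tag{B.2}$$

If $\eta>0$, then $Y\ge(d-1)/(2(1-\eta))$, and Lemma A(c) gives
$$1-\nu_1\ge\nu_2\ge\frac{d-1}{2d}Y\nu_1^2\ge\frac{\nu_1^2}{3(1-\eta)} .$$
This forces $1-\nu_1\ge\eta/2$, because $\frac32\eta(1-\eta)<(1-\eta/2)^2$ for all $\eta$. Since $S\ge(2-\nu_1)S_1$, we obtain $\widetilde S\ge(1+\eta/8)S_1$. This holds also when $\eta=0$.

By Lemma A(d), $S_1<1$ and $d\,b\ge\frac37(1-S_1)(1+2S_1)$. If $S_1\le2/3$, then $d\,b\ge1/3$, and the left side of (B.2) exceeds $1/4$. If $S_1>2/3$, then $d\,b\ge\frac97S_1(1-S_1)$, while
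$$\widetilde S(1-\widetilde S)\le S_1(1-S_1)-(2S_1-1)(\widetilde S-S_1)\le(1-\eta/8)S_1(1-S_1).$$
As $\frac97(1-\eta/4)>1-\eta/8$, inequality (B.2) holds in both cases. ∎

### B.2. Absence of oscillations

**Lemma B2.** *If $d$ is odd, then $f'>0$ on $(0,1)$. If $d$ is even, then $f$ increases strictly up to a point $\hat q\in(0,1]$ and decreases after it, and its slope in the coordinate $\log\log(1/q)$ exceeds $-1$.*

*Proof.* For odd $d$, Lemma A(a,b) gives $S>0$. Let $d$ be even. At a zero of $S$, eq. (A.5) gives $\zeta\,\partial S=d\Lambda bQ>0$. This proves the unimodality.

The slope in question is $\hat S\,e(\phi)/e(u)$, where $\hat S=\xi S/\Lambda$ and $e(u)=(1-u)/\log(1/u)$. The function $e(u)$ increases, and $e(u)/\sqrt u$ decreases.

Suppose $\hat S<0$. By Lemma A(a,b), $\xi<1$ and $-\hat S\le\alpha:=-\xi S_1/\Lambda<1$. This settles the case $\phi\le u$. For $r=\phi/u>1$ it suffices to show $-\hat S\le r^{-1/2}$. From (A.4), $\xi b\le B$ and $\xi B\le B(1)<1$, we get
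$$\alpha\le\frac{B-\xi}{B+\xi}\le\frac{1-\xi^2}{1+\xi^2}.$$

For $y<0$, the number $1/p$ is the mean of the Poisson kernel $|s|/(a-\cos\theta)$ under the weight $(\xi+\cos\theta)^d\ge0$. Its maximum gives $\phi\le2x/(1+x)$. Jensen's inequality gives $x-s\phi=a+sp\ge R$, and this is trivial for $y\ge0$ since $R\le1$.

If $x<1/2$, then $r\le2(x+\xi)/(1+x)\le(2+4\xi)/3<1+4\xi^2\le\alpha^{-2}$, as required. If $x\ge1/2$, we use (A.5) and (A.3):
$$\zeta\phi S=d(x-s\phi-B)\ge S_1R,\qquad\zeta\phi=x-s\phi+x(r-1)\ge R\,\frac{1+r}2 .$$
They give $-\hat S\le2\alpha/(1+r)<r^{-1/2}$. ∎

### B.3. The phase diagram

With $v=u/(1-u)$ we have $Y=\sum_hv^h\xi^hR_h$ and $\xi=x/v$. Lemma A(a) thus gives $\partial_yf>0$ on $(0,1)$. For even $d$ this holds also at $q=1$.

The inequality $f(q)>q$ is equivalent to $2Y/v>\sum_{i=0}^{m-1}q^{-i}$. As $y\to-\infty$, the left side tends to $0$ or $2/(d+1)$. As $y\to\infty$, it tends to $2((1+v/2)^d-1)/v$, which increases from $d$ to $\infty$ with $q$. Hence the fixed points in $(0,1)$ form an analytic graph $y=\mathsf y(q)$ over an interval $(q_{\min},1)$. We have $\mathsf y'=(1-f')/\partial_yf$, and $\mathsf y''=-f''/\partial_yf$ at critical points.

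At the left end, $q_{\min}>0$ and $\mathsf y\to+\infty$ if $m\ge2$. If $m=1$, then $q_{\min}=0$ and $\mathsf y\to-\infty$, because $f'(0)=d$.

At the right end, $\mathsf y\to+\infty$ for even $d$, because $f(1)<1$. For odd $d$ we have $f(1)=1$, and by (A.1) $f'(1)$ is the right side of (4) divided by the left side. At $y=y_e$, the function $\mathcal E$ is analytic at $\xi=0$ and vanishes there, and (B.1) gives $\mathcal E'(0)>0$. Since $f(q)-q=(1-q)\zeta^d\mathcal E/\sum_hx^{|h|}A_h$, this means $f''(1)>0$. The implicit function theorem for $(f(q)-q)/(1-q)$ now gives $\mathsf y(1)=y_e$ and $\mathsf y'(1)>0$.

By Lemma B1, $\mathsf y'>0$ if $m=1$. If $m\ge2$, every critical point of $\mathsf y$ is a nondegenerate minimum, so there is exactly one, $(q_f,y_f)$. Together with Lemma B2, this proves the statements on the fixed points and on $q_1-q_-$.

It remains to follow the orbits; put $q_-=0$ if $m=1$. For odd $d$ they are monotone. For even $d$, let $M=f(\hat q)$, so that $q_1\le M$. If $M\le\hat q$, then $f$ increases on $[0,M]$ and the orbit of $q_1$ is monotone. If $M>\hat q$, then $q_-<\hat q<q_+$. By Lemma B2, $f$ contracts $[\hat q,M]$ into itself, and every orbit from $(q_-,\hat q)$ enters this interval. In each case the limit is as stated.

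Finally let $m\ge2$. If $q_0\le q_{\min}$, then $f(q)<q$ on $(0,q_0]$, so $q_\infty=0$ for all $y$. If $q_0>q_{\min}$, then $q_1>q_-$ for large $y$, so $y_*$ is finite. ∎

## Appendix C. An obstruction to analytic continuation

Fix $y\in\mathcal Y$ and put $q_c=q_\infty(y)$. This is $q_f$, $1$ or $q_-$ for types I, II and III. Standard facts on rational maps are taken from [10].

**Lemma C1.** *The polynomials $F$ and $G$ are coprime as forms of degree $d$, so $f$ has degree $D$. No finite point has local degree $D$. If $y\ne0$, no fixed point has local degree $D$.*

In particular every finite point has an infinite backward orbit.

*Proof.* Put $H=\sum_{h\ge1}x^hA_h$. We must show that $H\ne0$ at the zeros of $A_0$. By Laplace's formula $A_0=\Delta^{d/2}P_d(\xi/\sqrt\Delta)$, with $P_d$ the Legendre polynomial, these zeros are purely imaginary. By (A.2) they are simple, and $(d+1)A_1=-\Delta A_0'\ne0$ there.

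For $y\ge0$ we have $A_0+2H=2(\xi+a)^d-\sum_hx^{-|h|}A_h$. The last sum is an average of $(\xi+\cos\theta)^d$, so its modulus is at most $|\xi+a|^d$. Hence $H\ne0$.

For $y<0$, sum the recurrence $2h\xi A_h+(d+h+1)A_{h+1}=(d-h+1)A_{h-1}$ against $x^h$. Where $A_0=0$, this gives $\zeta\,\partial_yH-d\,sH=(d+1)A_1/2$. Integrating from $y=-\infty$,
$$H=\frac{d+1}2A_1\,\zeta^d\int_a^\infty\frac{dt}{(\xi+t)^{d+1}\sqrt{t^2-1}}=\frac{d+1}2A_1\int_0^\infty\frac{dr}{(1+r)^{d+1}\sqrt{(a+\zeta r)^2-1}},$$
after rotating the path. The last integrand has positive real part, so again $H\ne0$.

If $m\ge2$, the local degree is $m$ at $0$ and at most $d$ at other finite points. If $\infty$ were fixed with local degree $D$, then $F$ would be constant. But $F=1-\frac12(1-e^{-2y})\binom d2u^2+\cdots$.

If $m=1$, then $d\ge3$ and $y=y_e>0$. A point of local degree $d$ would give $A_0+\kappa H=(\xi+\xi_0)^d$ for some $\kappa,\xi_0$. Three coefficients give $\xi_0=\kappa x/2$ and $\kappa^2x^2=2+\kappa x^2=x^2+3$. These imply $x=1$, a contradiction. ∎

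Let $J=(0,q_c)$ for type III. For types I and II, let $J$ be a short real interval on the attracting side of $q_c$. The next proof uses the Riemann surface of an invariant germ, an idea used for conjugacies by Buff and Epstein [11] and Inou [12].

**Lemma C2.** *The function $\Phi_y|_J$ has no holomorphic extension to a neighbourhood of $q_c$.*

*Proof.* An extension $\Phi$ would satisfy $\Phi\circ f=D\Phi-\psi$ near $q_c$. It then defines an invariant germ of a curve for a finite polynomial map of $\mathbb C^2$.

- If $y\ne0$, the germ is $q\mapsto e^{-y\Phi(q)}(1,q)$. The map is homogeneous of degree $D$ and sends $(1,q)$ to $F(q^m)(1,f(q))$.
- If $y=0$, then $m\ge2$, and $f,\psi$ are polynomials. The germ is $q\mapsto(q,\Phi(q))$ and the map is $(q,v)\mapsto(f(q),Dv-\psi(q))$.

Let $\mathcal S$ be the Riemann surface of all irreducible curve germs obtained from this one by analytic continuation. The map induces a holomorphic finite-to-one map $\tilde f:\mathcal S\to\mathcal S$. The coordinate $q$ gives a nonconstant meromorphic function $\Pi$ on $\mathcal S$ with $\Pi\circ\tilde f=f\circ\Pi$.

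At the initial germ, $\tilde f$ has a fixed point that is repelling, or parabolic and different from the identity. By the Schwarz lemma, $\mathcal S$ is not hyperbolic. It is not compact, since it maps nonconstantly to $\mathbb C^2$. For type III, continuation along $J$ also gives an attracting fixed point over $q=0$. The finite-to-one self-maps of $\mathbb C^*$ are monomials, and they have neither attracting nor nontrivial parabolic fixed points. Therefore $\mathcal S=\mathbb C$, and $\tilde f$ is a polynomial of degree at least $2$.

We claim that $\Pi$ is rational. Let $\mathcal O$ be the grand orbit under $f$ of $0$ if $m\ge2$, and of a point of $J$ if $m=1$. It is infinite and its points are isolated; for $m=1$ this is seen in the Fatou coordinate. If $\Pi$ were transcendental, Picard's theorem would give arbitrarily large $z$ with $\Pi(z)\in\mathcal O$. In the Böttcher coordinate at infinity, the points $z'$ with $\tilde f^n(z')=\tilde f^n(z)$ for some $n$ accumulate at $z$. All of them have $\Pi(z')\in\mathcal O$, so $\Pi$ would be constant.

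Thus $\Pi$ is rational and $\deg\tilde f=D$. Comparing local degrees at infinity shows that $\Pi(\infty)$ is a fixed point of $f$ of local degree $D$. For $y\ne0$ this contradicts Lemma C1.

Let $y=0$. Then $\Pi$ is a polynomial. The map $\mathcal S\to\mathbb C^2$ is injective off a countable set, so $\tilde f$ sends a generic fibre of $\Pi$ bijectively onto a fibre. The fibre average $\bar v$ of the second coordinate is therefore entire and satisfies $\bar v\circ f=D\bar v-\psi$. Since $\deg\psi\le D$, this equation gives $\bar v=O(|q|)$, so $\bar v$ is affine. As $f'(0)=\psi'(0)=0$, it is constant. Then $\psi$ is constant, which is false. ∎

## Appendix D. Proof of Theorems 1 and 2

Write $\gamma(y)=\Phi_y(q_0)$. By (2), $g$ is analytic at $y_c$ if and only if $\gamma$ is. Fix a small complex neighbourhood $\mathcal V$ of $[0,1]$ on which, for $y$ near $y_c$, the functions $F(q^m)$ and $\widetilde F(q^m)$ have positive real part and $\psi_y$ is bounded. By (1), $\Xi_L(y)\ne0$ if $q_0,\dots,q_{L-1}\in\mathcal V$.

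If $y_c\notin\mathcal Y$, the orbit converges to an attracting fixed point, by Proposition 1. It therefore stays in $\mathcal V$ for all complex $y$ near $y_c$. This proves the first half of Theorem 1.

Conversely, suppose that infinitely many $\Xi_L$ have no zero in a fixed disc about $y_c$. The functions $N^{-1}\log\Xi_L$ are holomorphic there, with real parts bounded above. By Vitali's theorem $g$ is analytic at $y_c$. For Theorem 1 it thus remains to show that $\gamma$ is not analytic at $y_c\in\mathcal Y$.

We shall produce zeros with the following observation.

**Lemma D.** *Let $y_c\in\mathcal Y\setminus\{0\}$, and let $y_n(z)\to y_c$ holomorphically and uniformly on compact subsets of $\mathbb C$. Suppose that for every compact set $K$ and all large $j$, the functions $q_{n-j}(y_n(z))$ are bounded on $K$ as $n\to\infty$. Suppose also that no subsequence of $q_n(y_n(z))$ has a constant limit. Then $\Xi_{n+1}(y_n(z))$ has a zero with $z=O(1)$.*

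*Proof.* By Lemma C1, $f_y\to f_{y_c}$ uniformly on the sphere. Hence every subsequence has a further one along which $q_{n-j}(y_n(z))\to\Psi_j(z)$ for all $j$. The $\Psi_j$ are nonconstant and meromorphic on $\mathbb C$, and $\Psi_0=f^j\circ\Psi_j$.

Since $y_c\ne0$, the polynomial $\widetilde F(q^m)$ has a root. This root has three distinct preimages under some $f^j$, so $\Psi_0$ attains it by Picard's theorem. Hurwitz's theorem and (1) give the claim. ∎

### D.1. Differentiability

Put $\lambda=1$ for types I and II. By Proposition 1 there is a compact interval $I\ni q_1$, invariant for all real $y$ near $y_c$, in which every fixed point of $f_{y_c}$ has $|f'|\le\lambda$. At $y_*$, take $[0,1]$, removing a neighbourhood of $1$ if that point is fixed and repelling. For type II, take $[q',1]$ with $q_-<q'<q_1$.

Let $\lambda<\lambda_1<\lambda_2$. Every orbit of $f_{y_c}$ in $I$ converges, so each point has an iterate with $|(f^j)'|<\lambda_1^j$. Compactness and the chain rule give $|(f_y^j)'|=O(\lambda_1^j)$ on $I$, uniformly for $y$ near $y_c$. Differentiating the recursion, we get $\partial_y^rq_n=O(\lambda_2^{rn})$ by induction on $r$. By (3), $\gamma$ is $C^r$ near $y_c$ whenever $\lambda^r<D$. For types I and II this holds for every $r$.

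### D.2. Type III

Let $w$ be a linearizing coordinate at $q_-(y)$, holomorphic in $y$. Then $w_n=f'_y(q_-)^{n-1}w_1(y)$ as long as this is small. By Proposition 1, $w_1$ has a simple zero at $y_c$. Hence, for a small $\epsilon$ and every $n$, we have $q_0,\dots,q_n\in\mathcal V$ when $|y-y_c|\le\epsilon\lambda^{-n}$. Moreover $q_n(y_c+\lambda^{-n}z)$ converges for $|z|\le\epsilon$ to a univalent function $\Psi$ with $\Psi(0)=q_c$. With Lemma D, this gives $\delta_L\asymp\lambda^{-L}$ for $y_c\ne0$.

Suppose that $\gamma$ is $C^r$ near $y_c$, with $\lambda^r>D$. Consider
$$U_n=D^n\gamma(y)-\sum_{j<n}D^{n-j-1}\psi_y(q_j)\tag{D.1}$$
at $y=y_c+\lambda^{-n}z$, for real $|z|\le\epsilon/2$. It equals $\Phi_y(q_n)$ and converges uniformly to $\Phi_{y_c}\circ\Psi$.

The $r$th derivative in $z$ of the first term tends to $0$. The function $\psi_y(q_j)$ is holomorphic and bounded for $|z|\le\epsilon\lambda^{n-j}$. By Cauchy's estimate, the $r$th derivative of the sum is $O\big(\sum_j(D\lambda^{-r})^{n-j}\big)=O(1)$ on the complex disc $|z|\le\epsilon/2$. By Montel's theorem, $\Phi_{y_c}\circ\Psi$ is then analytic at $0$, contradicting Lemma C2. So $\gamma$ is not $C^r$, and both theorems hold for type III.

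### D.3. Types I and II: the passage time

We use the standard coordinates for a perturbed parabolic point; see [13]. By Weierstrass preparation there is an affine coordinate $w$, with coefficients real analytic in $y$, in which
$$f_y(w)=w+(w^2+\varepsilon(y))\,h(w,y),\qquad h(0,y)=1 .$$
Proposition 1 gives
$$\text{I: }\ \varepsilon\sim\tfrac12f''\,\partial_yf\cdot(y-y_c),\qquad\text{II: }\ \varepsilon\sim-\tfrac14(\partial_yf'(1))^2(y-y_c)^2.\tag{D.2}$$
Put $\varepsilon=\pi^2/P^2$. Then $y$ is holomorphic in $1/P$ and real for imaginary $P$. We take $|P|$ large and $|\arg P|<3\pi/4$, which covers all $y\ne y_c$ near $y_c$ up to complex conjugation. Define the real number $\alpha=\partial_wh(0,y_c)-1$ and the parameter
$$T=P/\ell-(\ell-1)\,\alpha\log P .$$

**Claim.** *There is $K>2$ such that, with $\Omega=\{z:\operatorname{Re}z>K\text{ or }|\operatorname{Im}z|>K\}$:*

- (i) *$q_0,\dots,q_n\in\mathcal V$ whenever $T-n\in\Omega$;*
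- (ii) *every limit $\Psi(z)$ of $w_n$ at $T=n+z$, as $n\to\infty$, satisfies $1/\Psi(z)=z+O(\log|z|)$ on $\Omega$.*

*Proof.* Write $w=-(\pi/P)\cot(\pi Z/P)$, so that $dw/dZ=w^2+\varepsilon$. Fix a large $\rho$. Where $\operatorname{dist}(Z,P\mathbb Z)\ge\rho$, the value $w$ is small and $f_y$ lifts to
$$Z\mapsto Z+\int_w^{f_y(w)}\frac{dt}{t^2+\varepsilon}=Z+1+\alpha w+O(|w|^2+|P|^{-2}).$$

We start at a fixed time $n_0$ with $Z_{n_0}=-P/\ell+O(1)$. If $\ell=1$, the orbit at $y_c$ tends to $w=0$ through negative values, and we choose $n_0$ so that $\operatorname{Re}(Z_{n_0}+P)>2\rho$. If $\ell=2$, then $w_1=O(|P|^{-2})$ and we take $n_0=1$.

Until the orbit comes within $\rho$ of $P\mathbb Z$, it moves to the right along a polygon of small slope. Cut it into pieces of about $|P|/10$ steps. On each piece $w=1/(Z_*-Z)+O(1/|P|)$ for one $Z_*\in P\mathbb Z$. So $\sum|w_j|^2$ and $\operatorname{Im}\int w\,dZ$ are bounded on each piece. Summation gives
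$$Z_n=n-\frac P\ell-\alpha\log\left|\frac{\sin(\pi Z_n/P)}{\sin(\pi Z_{n_0}/P)}\right|+O\Big(1+\frac n{|P|}\Big).\tag{D.3}$$
Since $|\sin(\pi Z_{n_0}/P)|\asymp|P|^{\ell-2}$, for $|Z_n|\le|P|/2$ this reads
$$Z_n+\alpha\log|Z_n|=n-T+O(1).\tag{D.4}$$

Suppose that $Z_n$ is the first point within $\rho$ of some $jP$. Then $j+1/\ell\ne0$ and $n=O(|j+1/\ell|\,|P|)$. The imaginary part of (D.3) gives $\operatorname{Im}P=O(1)$. Hence $\operatorname{Im}T=O(1)$ and $j\ge0$. By time $n$ the orbit has then passed at a bounded distance from $0$, and (D.4) gives $n\ge\operatorname{Re}T-O(1)$. This proves (i).

For fixed $z\in\Omega$ and $T=n+z$, eq. (D.3) gives $Z_n=O(\log n)$. So (D.4) applies, and $1/w_n=-Z_n+o(1)$. This proves (ii). ∎

By (i), every zero of $\Xi_L$ near $y_c$ has $|T|\le L+O(1)$. For $y_c\ne0$, Lemma D gives a zero with $T=L+O(1)$. With (D.2), this yields the rates in Theorem 2.

### D.4. Types I and II: non-analyticity

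Suppose that $\gamma$ extends holomorphically to a neighbourhood of $y_c$. By (i), the series (3) converges in the two regions $\pm\operatorname{Im}T>K$. Each contains a ray on which $y$ is real, so the series equals the extension in both.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,K+1]$ and to $1$ on $[K+2,\infty)$. On the half-strip where $|\operatorname{Im}T|\le K+2$ and $\operatorname{Re}T$ is large, put
$$E(T)=D^T\Big(\gamma-\sum_j\chi(\operatorname{Re}T-j)\,D^{-j-1}\psi_y(q_j)\Big).$$
By (i), $\bar\partial E$ is bounded and $E=O(D^{\operatorname{Re}T})$. On the boundary of the half-strip, $E$ is bounded. The Cauchy–Pompeiu formula with kernel $e^{-(T'-T)^2}/(T'-T)$ shows that $E$ is bounded for $|\operatorname{Im}T|\le K+1$.

It follows that the functions $U_n$ of (D.1), taken at $T=n+z$, are uniformly bounded on $\Omega$. Indeed, $U_n=D^{-z}E+O(1)$ inside the strip, and $U_n$ is a tail of the series outside it. Along a subsequence, $w_n\to\Psi$ and $U_n\to U$. The function $U$ is bounded and holomorphic on $\Omega$, and $U=\Phi_{y_c}\circ\Psi$ for $|\operatorname{Im}z|>K$.

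For small $w$ with $|\arg w|>\pi/8$, the orbit under $f_{y_c}$ stays near $0$. So $\Phi_{y_c}$ is bounded and holomorphic in this sector. By (ii) and Rouché's theorem, $\Psi$ has a holomorphic inverse $\Psi^{-1}(w)\sim1/w$ for small $w$ with $|\arg w|<\pi/4$. The function $U\circ\Psi^{-1}$ agrees with $\Phi_{y_c}$ on both overlaps of the two sectors.

Thus $\Phi_{y_c}|_J$ extends to a bounded holomorphic function on a punctured disc about $q_c$, and hence to the disc. This contradicts Lemma C2, and completes the proof of Theorems 1 and 2. ∎
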